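# Mixed-dimensional quantum MacWilliams identities of every order: An exact criterion for codes and a logarithmic party limit for absolutely maximally entangled states in typical heterogeneous systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codes and entangled states on qudits of unequal dimensions are usually bounded through weight enumerators that are quadratic in the code projector. We define Shor-Laflamme enumerators of every order $k$, one for each permutation of $k$ copies. Our main theorem is an explicit MacWilliams identity relating all of them, together with a description of all their linear relations. The identity of González-Lociga and Ball is the case $k=2$. With the corresponding shadow identity, their linear program extends to a sequence of programs that are all feasible exactly when the code exists, and we prove that no fixed order suffices. We then consider absolutely maximally entangled (AME) states on $n$ parties whose dimensions are drawn independently and uniformly from $\{2,\dots,q\}$. With probability tending to one as $q$ grows, the quadratic constraints hold for $n=o(q/\log q)$, whereas a constraint of order four excludes an AME state for $n\ge C\log q$. The logarithm is optimal, since such systems typically carry an AME state when $n\le\frac17\ln q$ is odd.

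## I. Introduction

A register that combines qubits with larger qudits is described by a Hilbert space $\bigotimes_{i=1}^n\mathbb C^{D_i}$ with unequal local dimensions. Which codes and which highly entangled states fit in this space depends on the whole list of dimensions, including its arithmetic. Weight enumerators built from two copies of the state detect only part of this dependence.

Shor and Laflamme [1] introduced the quantum MacWilliams identity, and Rains added the unitary enumerators and the shadow inequalities [2,3]. Scott [4] and Huber *et al.* [5] used these tools to bound absolutely maximally entangled (AME) states. For unequal dimensions, an identity with two variables per party appears in [6]. González-Lociga and Ball [7] reduced it to two variables per distinct dimension, and derived a linear program and Scott and shadow bounds. There are also tensor-valued [8], matrix-valued [9] and twisted Fourier [10] refinements. All these identities concern expressions that are bilinear in two operators.

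More copies have been used in other ways. Rains [3] defined unitary invariants of every degree, with reduction rules and shadow inequalities. Yu *et al.* [11] and Anglès Munné, Nemec and Huber [12] gave complete semidefinite hierarchies for codes. Pandya [13] recently used three copies to exclude the AME state of fifteen qutrits and to lower Scott's bounds by two parties in every local dimension $q>2$. Those bounds concern equal dimensions and remain of order $q^2$.

Our central result, Theorem 5, extends the identity of [7] to any number $k$ of operators. The primal and dual enumerators become a family of $k!$ polynomials, related by explicit substitutions that form a representation of the symmetric group. We then measure what the higher orders add.

- All orders together decide whether a mixed-dimensional code exists (Theorem 9). This adapts the argument of [11] to enumerators. No fixed order decides every case (Theorem 10).
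- The largest $n$ for which at least half of the systems in $\{2,\dots,q\}^n$ carry an AME state is $\Theta(\log q)$. The linear program of [7] remains feasible for almost all of them as long as $n=o(q/\log q)$ (Theorem 18).
- An AME state exists whenever every bipartition is sufficiently unbalanced (Theorem 16).
- An AME state formed by qubits and at least one qutrit has at most four qubits (Corollary 15).

The article is organized as follows. Section II defines the enumerators, and Section III proves the MacWilliams identity. Section IV derives the shadow identity. Sections V and VI treat codes and AME states.

## II. Mixed-dimensional codes and enumerators of order $k$

Let $\mathbb H=\bigotimes_{i=1}^n\mathbb C^{D_i}$ with $D_i\ge2$. For $S\subseteq[n]$ put $\dim S=\prod_{i\in S}D_i$, and let $N=\dim[n]$. Let $\mathbb D$ be the set of distinct local dimensions and $m_d$ the multiplicity of $d\in\mathbb D$. On each party fix an orthogonal basis of unitary operators containing the identity. Their tensor products form the error basis $\mathcal E$.

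As in [7], a projector $\Pi$ of rank $K$ is a *code* of dimensional distance $D\ge2$ if $\Pi E\Pi=c_E\Pi$ for all $E\in\mathcal E$ with $\dim(\operatorname{supp}E)<D$. It is *pure* if $c_E=0$ for all such $E\ne\mathbb 1$. For a multiset $\mathbf v$ of dimensions, with product $\dim\mathbf v$, the Shor-Laflamme coefficients are

$$A_{\mathbf v}=\sum_E\operatorname{Tr}(EM_1)\operatorname{Tr}(E^\dagger M_2),\qquad B_{\mathbf v}=\sum_E\operatorname{Tr}(EM_1E^\dagger M_2),$$

where $E$ runs over the errors whose support has dimension multiset $\mathbf v$.

**Notation 1.** Permutations in $\mathfrak S_k$ are multiplied from left to right.

- $W_\sigma$ sends $v_1\otimes\dots\otimes v_k$ to $v_{\sigma(1)}\otimes\dots\otimes v_{\sigma(k)}$, so that $W_\sigma W_\pi=W_{\sigma\pi}$.
- $\operatorname{Tr}_\sigma(X_1,\dots,X_k)=\operatorname{Tr}[W_\sigma(X_1\otimes\dots\otimes X_k)]$. This is the product of $\operatorname{Tr}(X_jX_{\sigma(j)}\cdots)$ over the cycles of $\sigma$. We write $\operatorname{tr}_\sigma$ for the same product of normalized traces.
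- $|\sigma|$ is $k$ minus the number of cycles, and $\operatorname{mov}\sigma$ is the set of moved points.
- $\sigma_J$ is obtained by deleting the points outside $J$ from the cycles of $\sigma$ and making them fixed points. We write $\tau\preceq\sigma$ if $\tau=\sigma_J$ for some $J$. In that case $\tau=\sigma_{\operatorname{mov}\tau}$.

For two copies, a party either lies in the support of an error or does not. For $k$ copies we replace this alternative by a permutation, which also records how the local errors are contracted.

**Definition 2.** Let $M_1,\dots,M_k$ be operators on $\mathbb H$, let $\gamma\in\mathfrak S_k$ and let $\boldsymbol\sigma\in\mathfrak S_k^n$. The Shor-Laflamme and unitary coefficients of order $k$ are

$$\mathcal A^\gamma_{\boldsymbol\sigma}=\sum_{E_1,\dots,E_k}\Big[\prod_{i=1}^n\operatorname{tr}_{\sigma_i}(E_{1,i}^\dagger,\dots,E_{k,i}^\dagger)\Big]\operatorname{Tr}_\gamma(E_1M_1,\dots,E_kM_k),$$

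$$\mathcal A'_{\boldsymbol\sigma}=\operatorname{Tr}[W_{\boldsymbol\sigma}(M_1\otimes\dots\otimes M_k)].$$

Here $E_j=\bigotimes_iE_{j,i}$ runs over the errors with support $\{i:\sigma_i(j)\ne j\}$, and $W_{\boldsymbol\sigma}$ acts as $W_{\sigma_i}$ on the $k$ copies of party $i$. For each $d\in\mathbb D$ take a vector of variables $x_d=(x_{d,\sigma})_{\sigma\in\mathfrak S_k}$. The enumerators are

$$A^\gamma(\{x_d\})=\sum_{\boldsymbol\sigma}\mathcal A^\gamma_{\boldsymbol\sigma}\prod_ix_{D_i,\sigma_i},\qquad A'(\{x_d\})=\sum_{\boldsymbol\sigma}\mathcal A'_{\boldsymbol\sigma}\prod_ix_{D_i,\sigma_i}.$$

The $\mathcal A'_{\boldsymbol\sigma}$ are the invariants of Rains [3]. Monomials correspond to multisets of pairs $(D_i,\sigma_i)$, so each enumerator has $\prod_d\binom{m_d+k!-1}{m_d}$ coefficients.

For $k=2$ we have $\sum_{E_2}\operatorname{tr}(E_1^\dagger E_2^\dagger)E_2=E_1^\dagger$. Hence $A^{\rm id}$ and $A^{(12)}$ are the enumerators of [7], with coefficients $A_{\mathbf v}$ and $B_{\mathbf v}$.

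## III. The mixed-dimensional MacWilliams identity of order $k$

We first expand a permutation operator in the error basis of one party, and then invert the matrix of this expansion. On $(\mathbb C^d)^{\otimes k}$ define

$$Y_\sigma=\sum\operatorname{tr}_\sigma(e_1^\dagger,\dots,e_k^\dagger)\,e_1\otimes\dots\otimes e_k,$$

where the sum runs over local errors with $e_j\neq\mathbb 1$ exactly for $j\in\operatorname{mov}\sigma$.

**Lemma 3.** For every $\pi\in\mathfrak S_k$,
$$W_\pi=d^{-|\pi|}\sum_{\tau\preceq\pi}Y_\tau .$$

*Proof.* Orthogonality of the error basis gives

$$W_\pi=d^{-|\pi|}\sum_{e_1,\dots,e_k}\operatorname{tr}_\pi(e_1^\dagger,\dots,e_k^\dagger)\,e_1\otimes\dots\otimes e_k .$$

Group the terms according to $J=\{j:e_j\ne\mathbb 1\}$. If a cycle of $\pi$ meets $J$ in exactly one point, the terms vanish, because non-identity errors are traceless. Otherwise $\operatorname{mov}\pi_J=J$, and deleting the identity factors turns $\operatorname{tr}_\pi$ into $\operatorname{tr}_{\pi_J}$. These terms add up to $Y_{\pi_J}$. Each $\tau\preceq\pi$ arises from exactly one such $J$. ∎

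**Lemma 4.** The $k!\times k!$ matrix $Z_d(\tau,\pi)=d^{-|\pi|}[\tau\preceq\pi]$ has inverse

$$Z_d^{-1}(\pi,\sigma)=d^{|\pi|}\sum_{J\subseteq\operatorname{mov}\sigma:\ \sigma_J=\pi}(-1)^{|\operatorname{mov}\sigma\setminus J|}.$$

Here $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise.

*Proof.* The $(\tau,\sigma)$ entry of the product is $\sum_{J\subseteq\operatorname{mov}\sigma}(-1)^{|\operatorname{mov}\sigma\setminus J|}[\tau\preceq\sigma_J]$. The condition holds exactly when $\tau\preceq\sigma$ and $\operatorname{mov}\tau\subseteq J$. The sum is therefore $1$ for $\tau=\sigma$ and $0$ otherwise. ∎

Put $X_d(x)=\sum_\sigma x_\sigma Y_\sigma$ and $I_d=\ker X_d$. Lemma 3 says that

$$\sum_\pi z_\pi W_\pi=X_d(Z_dz).\tag{1}$$

By Schur-Weyl duality, the irreducible representations of $\mathfrak S_k$ in $(\mathbb C^d)^{\otimes k}$ are those whose Young diagrams have at most $d$ rows. Thus $I_d$ is the image under $Z_d$ of the blocks of $\mathbb C[\mathfrak S_k]$ with more than $d$ rows. In particular, $I_d=0$ for $d\ge k$.

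**Theorem 5.** For $\gamma\in\mathfrak S_k$ and $d\in\mathbb D$ define the matrix

$$\mathsf T_d^\gamma(\tau,\sigma)=\sum_{J\subseteq\operatorname{mov}\sigma}(-1)^{|\operatorname{mov}\sigma\setminus J|}\;d^{\,|\sigma_J|-|\gamma\sigma_J|}\;[\tau\preceq\gamma\sigma_J].$$

Then $\mathsf T_d^\beta\mathsf T_d^\gamma=\mathsf T_d^{\beta\gamma}$. For all operators $M_1,\dots,M_k$ on $\mathbb H$ and all $\beta,\gamma\in\mathfrak S_k$,

$$A^{\beta\gamma}(\{x_d\})=A^\beta(\{\mathsf T_d^\gamma x_d\}).\tag{2}$$

Moreover $A'(\{x_d\})=A^{\rm id}(\{Z_dx_d\})$, and

$$A^{\rm id}(\{x_d+u_d\})=A^{\rm id}(\{x_d\})\quad\text{whenever all }u_d\in I_d.\tag{3}$$

There are no other linear relations: every family $(A^\gamma)_\gamma$ of polynomials that are homogeneous of degree $m_d$ in each $x_d$ and satisfy (2) and (3) is a linear combination of enumerator families of Hermitian operators.

*Proof.* Let $L_\gamma$ be the permutation matrix of $\pi\mapsto\gamma\pi$. By Lemma 4, $\mathsf T_d^\gamma=Z_dL_\gamma Z_d^{-1}$, so these matrices form a representation. Multiplying (1) on the left by $W_\gamma$ gives

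$$W_\gamma X_d(x)=X_d(\mathsf T_d^\gamma x).\tag{4}$$

Write $M=M_1\otimes\dots\otimes M_k$. The sums in Definition 2 factor over the parties, and so does the operator that permutes the copies of $\mathbb H$. Therefore

$$\mathcal A^\gamma_{\boldsymbol\sigma}=\operatorname{Tr}\Big[\Big(\bigotimes_iW_\gamma Y_{\sigma_i}\Big)M\Big],\qquad A^\gamma(\{x_d\})=\operatorname{Tr}\Big[\Big(\bigotimes_iW_\gamma X_{D_i}(x_{D_i})\Big)M\Big].\tag{5}$$

Substituting $W_{\beta\gamma}=W_\beta W_\gamma$ and applying (4) at each party proves (2). The formula for $A'$ follows from (1), and (3) follows from the definition of $I_d$.

Conversely, take a family satisfying (2) and (3), and let $\mathcal W_d$ be the image of $X_d$. By (3), $A^{\rm id}$ descends to a multihomogeneous polynomial on $\prod_d\mathcal W_d$. By polarization it equals $\ell(\bigotimes_iX_{D_i}(x_{D_i}))$ for a linear functional $\ell$ on $\bigotimes_i\mathcal W_{D_i}$.

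This functional is the trace against some operator on $\mathbb H^{\otimes k}$, and every such operator is a linear combination of products $M_1\otimes\dots\otimes M_k$ with Hermitian factors. The corresponding combination of enumerator families has the given $A^{\rm id}$. By (2), it has every given $A^\gamma$. ∎

**Example 6.** For $k=2$, the matrix $\mathsf T_d^{(12)}$ is the substitution

$$(x,y)\mapsto\Big(\frac{x+(d^2-1)y}{d},\ \frac{x-y}{d}\Big).$$

Equation (2) with $\beta=\gamma=(12)$ is then Theorem 12 of [7].

For $k=3$, use $x$ for the identity, $y_{ab}$ for the transpositions, and $z_+,z_-$ for $(123),(132)$. Put $s=z_++z_-$ and $s'=(y_{13}+y_{23}-2s)/d$. Then $\mathsf T_d^{(12)}$ acts on $(x,y_{12})$ as above, and

$$y_{13}\mapsto dz_++s',\qquad y_{23}\mapsto dz_-+s',\qquad z_+\mapsto\frac{y_{13}-s}{d},\qquad z_-\mapsto\frac{y_{23}-s}{d}.$$

## IV. The shadow identity

For a Young diagram $\lambda$ with $k$ boxes, let $R_\lambda$ be the corresponding real orthogonal irreducible representation. For $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)$ put $R_{\boldsymbol\lambda}(\boldsymbol\pi)=\bigotimes_iR_{\lambda_i}(\pi_i)$. The *shadow matrices* of a function $a$ on $\mathfrak S_k^n$ are

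$$\mathcal S_{\boldsymbol\lambda}(a)=\sum_{\boldsymbol\pi}a_{\boldsymbol\pi}R_{\boldsymbol\lambda}(\boldsymbol\pi).$$

We call $a$ *admissible* if all these matrices are positive semidefinite, and they vanish whenever some $\lambda_i$ has more than $D_i$ rows. Their positivity for positive operators is the generalized shadow inequality of Rains [3].

**Proposition 7.** For any $M_1,\dots,M_k$,

$$\mathcal S_{\boldsymbol\lambda}(\mathcal A')=\sum_{\boldsymbol\sigma}\mathcal A^{\rm id}_{\boldsymbol\sigma}\bigotimes_{i=1}^n\Big(\sum_{\pi\succeq\sigma_i}D_i^{-|\pi|}R_{\lambda_i}(\pi)\Big).$$

A function $a$ is admissible if and only if $a_{\boldsymbol\pi}=\operatorname{Tr}(W_{\boldsymbol\pi}\omega)$ for some positive semidefinite operator $\omega$ on $\mathbb H^{\otimes k}$.

*Proof.* The identity is Lemma 3 applied at each party.

The operator $\sum_{\boldsymbol\pi}W_{\boldsymbol\pi}\otimes R_{\boldsymbol\lambda}(\boldsymbol\pi)$ is $(k!)^n$ times the projector onto the invariant vectors. It is zero unless $R_{\boldsymbol\lambda}$ occurs in $\mathbb H^{\otimes k}$. Tracing it against $\omega$ shows that $\operatorname{Tr}(W_{\boldsymbol\pi}\omega)$ is admissible.

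Conversely, Fourier inversion gives

$$a_{\boldsymbol\pi}=(k!)^{-n}\sum_{\boldsymbol\lambda}(\dim R_{\boldsymbol\lambda})\operatorname{Tr}\big[R_{\boldsymbol\lambda}(\boldsymbol\pi)\,\mathcal S_{\boldsymbol\lambda}(a)^{T}\big].$$

If $a$ is admissible, each representation that contributes occurs in $\mathbb H^{\otimes k}$. Place $(k!)^{-n}(\dim R_{\boldsymbol\lambda})\mathcal S_{\boldsymbol\lambda}(a)^T$ on one copy of it, and let $\omega$ be the sum of these operators. ∎

For $k=2$ the local factors are $1\pm1/d$ and $\pm1/d$, which recovers the shadow identity of [7].

## V. Bounds on mixed-dimensional codes

We now assemble these conditions into a program whose unknowns are the coefficients of one enumerator.

**Definition 8.** Given parameters $((D_1,\dots,D_n),K,D)$ and $k\ge2$, the semidefinite program $\mathsf P_k$ asks for an admissible function $a$, depending only on the multiset of pairs $(D_i,\pi_i)$, with the following properties.

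1. $a_{\rm id}=1$, and $a$ is invariant under simultaneous conjugation of all the $\pi_i$.
2. If $k>K$, then $\sum_{\gamma\in\mathfrak S_{K+1}}\operatorname{sgn}(\gamma)\,a_{(\gamma,\dots,\gamma)}=0$.
3. Regard the restriction of $a$ to $\mathfrak S_2^n$ as unitary coefficients. The resulting $A_{\mathbf v}$ and $B_{\mathbf v}$ satisfy $0\le A_{\mathbf v}\le KB_{\mathbf v}$, with $A_{\mathbf v}=KB_{\mathbf v}$ for $\dim\mathbf v<D$. For pure codes we also require $A_{\mathbf v}=0$ for $1<\dim\mathbf v<D$.

Up to normalization, $\mathsf P_2$ is the linear program of [7]. The next proof follows the de Finetti method of Yu *et al.* [11].

**Theorem 9.** A code, or a pure code, with the given parameters exists if and only if the corresponding program $\mathsf P_k$ is feasible for every $k$.

*Proof.* Given a code, take $a=\mathcal A'$ with all $M_j=\Pi/K$, and average over the permutations of parties of equal dimension. This function is admissible and has property 1.

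For the other properties, consider any density operator $\rho$ and take all $M_j=\rho$. The sum in property 2 is $(K+1)!$ times the elementary symmetric function of degree $K+1$ of the eigenvalues of $\rho$. It is nonnegative, and it vanishes exactly when $\operatorname{rank}\rho\le K$. In that case, Cauchy-Schwarz applied to $\rho^{1/2}E\rho^{1/2}$ gives

$$|\operatorname{Tr}(E\rho)|^2\le K\operatorname{Tr}(E\rho E^\dagger\rho).\tag{6}$$

Equality for $E=\mathbb 1$ means that $\rho=\Pi/K$ for a projector $\Pi$ of rank $K$. Equality for another $E$ then means that $\Pi E\Pi$ is a multiple of $\Pi$. In particular, a code gives a feasible point.

Conversely, a feasible point of $\mathsf P_k$ is represented by a density operator $\omega$, by Proposition 7. Property 1 allows us to average $\omega$ over the permutations of the copies. The de Finetti theorem of [16] states that the marginal of such an operator on $l$ copies is within $4lN^2/k$, in trace norm, of a mixture of operators $\rho^{\otimes l}$.

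Take $l=K+1$ and let $k\to\infty$. The set of mixtures is compact, and properties 2 and 3 are closed conditions on $l$ copies. Hence some mixture satisfies both. By property 2, almost every $\rho$ in it has rank at most $K$. By property 3, almost every $\rho$ attains equality in (6) whenever $\dim(\operatorname{supp}E)<D$. Any such $\rho$ gives a code. In the pure case, $A_{\mathbf v}=0$ also forces $c_E=0$. ∎

Arbitrarily high orders are needed, even for three parties.

**Theorem 10.** For every $k$ and every sufficiently large odd $b$, there is no pure $((2,b,b+2),1,b+3)$ code, although the corresponding program $\mathsf P_k$ is feasible.

*Proof.* For $b\ge3$, such a code is a pure state whose three single-party marginals are maximally mixed. Bryan *et al.* [14, Sec. 2.3] prove that such a state exists in dimensions $(2,b,c)$, with $2\le b<c$, if and only if $c-b$ divides $b$. So the code exists exactly when $b$ is even.

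For $b\ge\max(k,3)$, the restriction on rows concerns only the qubit. Then $\mathsf P_k$ is one fixed finite system of polynomial equations and inequalities in $b$ and in the real and imaginary parts of $a$. By the Tarski-Seidenberg theorem, the real values of $b$ for which this system is solvable form a finite union of points and intervals. This set contains all large even integers, so it contains a half-line. ∎

The proof remains valid after adding finitely many necessary conditions that are semialgebraic in $a$ and the local dimensions.

## VI. Absolutely maximally entangled states

Put $r_S=\dim S/\dim S^c$. We call $S$ *small* if $r_S\le1$ and *large* otherwise. Following [5,7], a pure state $\rho=|\psi\rangle\langle\psi|$ is AME if $\rho_S$ is maximally mixed for every small $S$. Equivalently, it is a pure code with $K=1$ and $D=\lfloor\sqrt N\rfloor+1$.

For large $S$, the Schmidt decomposition gives $(\dim S)\rho_S=r_S\Pi_S$, where $\Pi_S$ is a projector. Write $\mathcal A_U=\sum_{\operatorname{supp}E=U}|\operatorname{Tr}(E\rho)|^2$. Then $\sum_{U\subseteq T}\mathcal A_U=(\dim T)\operatorname{Tr}\rho_T^2=\max(1,r_T)$. With $t_+=\max(t,0)$, inversion gives

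$$\mathcal A_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}(r_U-1)_+\qquad(T\ne\emptyset).\tag{7}$$

### A. The reach of order two

**Proposition 11.** If $\prod_i(1+1/D_i)\le2$, then the program $\mathsf P_2$ for an AME state is feasible. In particular, the Scott and shadow bounds of [7] are satisfied.

*Proof.* Give the tuple with transpositions on $U$ the value $p_U=1/\min(\dim U,\dim U^c)$. Since $p_U=p_{U^c}$, we have $A_{\mathbf v}=B_{\mathbf v}$. Properties 1 and 2 are immediate.

The expression (7) vanishes for small $T$. For $U\subseteq T$ we have $(r_U-1)_+\le(r_T-1)_+/(\dim(T\setminus U))^2$, so

$$\mathcal A_T\ge(r_T-1)_+\Big(2-\prod_i(1+D_i^{-2})\Big)\ge0.$$

The shadows are the numbers $\sum_U(-1)^{|U\cap T|}p_U$. They vanish for odd $|T|$, by the symmetry $U\leftrightarrow U^c$. For even $|T|$, the bound $p_U\le1/\dim U+1/\dim U^c$ shows that they are at least

$$2-2\sum_{U\ne\emptyset}\frac1{\dim U}=4-2\prod_i\Big(1+\frac1{D_i}\Big)\ge0.\qquad∎$$

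### B. A bound of order four

One coefficient of order four prevents a bipartition from being almost, but not exactly, balanced.

**Proposition 12.** If an AME state exists, then for every large $S$ and every $i\in S$,
$$r_S\ge\frac{D_i^2}{D_i^2-1}.$$

*Proof.* If $S\setminus\{i\}$ is large, then $r_S>D_i^2$ and we are done. Otherwise put $Q=\mathbb 1-\Pi_S$ and $t=1-1/r_S>0$. Since $\rho_{S\setminus\{i\}}$ is maximally mixed, $\operatorname{Tr}_iQ=D_it\,\mathbb 1$ and $\operatorname{Tr}Q=t\dim S$.

On the subsystem $S$, take $M_1=\dots=M_4=Q$ and $\gamma=(1234)$. Let $\sigma_i=(13)$ and let the other entries of $\boldsymbol\sigma$ be the identity. Then

$$\mathcal A^\gamma_{\boldsymbol\sigma}=\sum_{\operatorname{supp}E=\{i\}}\operatorname{Tr}(EQ^2E^\dagger Q^2)\ge0.$$

The local transform is $W_\gamma Y_{(13)}=D_iW_{(12)(34)}-W_\gamma$. By (5) and $Q^2=Q$,

$$\mathcal A^\gamma_{\boldsymbol\sigma}=D_i\operatorname{Tr}\big[(\operatorname{Tr}_iQ^2)^2\big]-\operatorname{Tr}Q^4=t\,(D_i^2t-1)\dim S .$$

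Hence $t\ge D_i^{-2}$. ∎

Since $Q$ is affine in $\rho_S$, this coefficient is a combination of coefficients of the state of order at most four. Passing from $\Pi_S$ to $Q$ is the complementation step of [14], and the inequality can also be obtained from the tripartite theory developed there. We draw its consequences for many parties below.

**Example 13.** The system $(5,8,8,13)$ satisfies the hypothesis of Proposition 11. It has no AME state, because $1<65/64<25/24$.

### C. Qubits and qutrits

The next lemma restates the seven-qubit argument of Huber, Gühne and Siewert [15] for arbitrary dimensions of the remaining parties.

**Lemma 14.** If a large subsystem $T$ of an AME state consists of qubits, then
$$\sum_{U\subseteq T}(-1)^{|U|}\mathcal A_U\in\{0,r_T\}.$$

*Proof.* Let $P_U=\sum_{\operatorname{supp}E=U}\operatorname{Tr}(E^\dagger\rho)E$. For every $S$, the state is an eigenvector of $\sum_{U\subseteq S}P_U=(\dim S)\rho_S\otimes\mathbb 1$. By inversion it is an eigenvector of each $P_U$, with eigenvalue $\operatorname{Tr}(P_U\rho)=\mathcal A_U$. For $U\subseteq T$, the same holds for any nonzero $\phi$ in the range of $\rho_T$.

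The antiunitary spin flip $\Theta$ on $T$ satisfies $\Theta P_U\Theta^{-1}=(-1)^{|U|}P_U$. Thus $\Theta\phi$ is an eigenvector of $\sum_{U\subseteq T}P_U=r_T\Pi_T$, and its eigenvalue is the stated sum. ∎

**Corollary 15.** An AME state on $m_2$ qubits and $m_3\ge1$ qutrits has $m_2\le4$.

*Proof.* Let $T$ contain $x$ qubits and $y$ qutrits, so that $r_T=2^{2x-m_2}3^{2y-m_3}$. In the first two rows below, $T$ contains a qubit and violates Proposition 12. In the other rows, (7) is negative.

| $m_2$ | $m_3$ | $x$ | $y$ | $r_T$ | Contradiction |
|---|---|---|---|---|---|
| odd, $\ge5$ | even | $(m_2-3)/2$ | $m_3/2+1$ | $9/8$ | $r_T<4/3$ |
| odd, $\ge5$ | odd, $\ge3$ | $(m_2+5)/2$ | $(m_3-3)/2$ | $32/27$ | $r_T<4/3$ |
| odd, $\ge7$ | $1$ | $(m_2+5)/2$ | $0$ | $32/3$ | $(29-5x)/3<0$ |
| even, $\ge6$ | even | $m_2/2+2$ | $m_3/2$ | $16$ | $15-3x-7y/9<0$ |
| $6$ or $8$ | odd | $m_2/2+3$ | $(m_3-1)/2$ | $64/3$ | $\big(61-13x+\binom x2\big)/3-37y/27<0$ |
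| even, $\ge10$ | odd | $m_2/2+1$ | $(m_3+1)/2$ | $12$ | $11-2x-y/3<0$ |

Only $(m_2,m_3)=(5,1)$ remains. For $T$ the five qubits, the sum in Lemma 14 is $1+5\cdot\frac53-\frac43=8$, while $r_T=32/3$. ∎

### D. A construction for unbalanced systems

The grids of [7] produce tripartite AME states by weighting a suitable set of basis vectors. We show that such a set can be found at random for any number of parties, provided that no bipartition is close to balanced. The sampling step follows the method used to embed subspaces of $L_1$ [17].

**Theorem 16.** Let $r=10^6\cdot18^n\ln N$. If every subsystem $S$ has $r_S\ge r$ or $r_S\le1/r$, then $\mathbb H$ contains an AME state.

*Proof.* Put $L=\sqrt{N/r}$. Small sets have dimension at most $L$, so $L\ge1$. Large sets have dimension at least $Lr$, and the complement of a small set is large.

Let $\Omega=\prod_i\{1,\dots,D_i\}$, with the uniform measure. It suffices to find $\mathcal C\subseteq\Omega$, no two points of which agree on a large set, and a probability distribution $p$ on $\mathcal C$ whose marginals on small sets are uniform. Then every small reduction of $\sum_c\sqrt{p_c}\,|c\rangle$ is diagonal and uniform.

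Let $V$ be the span of the real functions on $\Omega$ that depend only on a small set of coordinates. Subsets of small sets are small, so the orthogonal projector onto $V$ has kernel

$$\kappa(x,y)=\sum_{S\text{ small}}\ \prod_{i\in S}\big(D_i[x_i=y_i]-1\big).$$

Thus $f(x)=\mathbb E_y\,\kappa(x,y)f(y)$ for $f\in V$. With $\nu=\dim V\le2^nL$, we have $|\kappa|\le\nu$ and $\mathbb E_x\,\kappa(x,y)^2=\kappa(y,y)=\nu$. Expanding the products also gives

$$|\kappa(x,y)|\le\sum_{S\text{ small}}2^{n-|S|}(\dim S)\,[x_S=y_S].\tag{8}$$

Put $\delta=3^{-n}/8$ and $s=\lceil10^4\,3^nL\ln N\rceil$. Draw $c_1,\dots,c_s$ independently from $\Omega$. Delete $c_j$ if it agrees with an earlier sample on a large set, and let $\mathcal C$ be the set of survivors. A *cell over* a small set $S$ is a set $\{x:x_S=y_S\}$. There are at most $N^2$ cells.

We claim that the following events hold together with positive probability.

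1. For every small $S$, each cell over $S$ contains at most $2s/\dim S$ samples.
2. For every small $S$, each cell over $S$ contains at most $\delta s/\dim S$ deleted samples.
3. Every $f\in V$ with $\mathbb E|f|\le1$ satisfies $\frac1s\sum_jf(c_j)_+\ge\mathbb Ef_+-\frac14$.

A binomial variable with mean $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. So event 1 fails in a given cell with probability less than $N^{-200}$.

For event 2, condition on $c_1,\dots,c_{j-1}$ and suppose that they obey the bounds in event 1. If $c_j$ lies in a given cell over $S$ and agrees with an earlier sample on $U$, then that sample lies in the corresponding cell over $S\cap U$. The probability that $c_j$ lies in the cell and is deleted is therefore at most

$$\sum_{U\text{ large}}\frac{2s}{\dim(S\cap U)\dim(S\cup U)}\le\frac{2^{n+1}s}{Lr\dim S}\le\frac{\delta}{2\dim S}.$$

Until event 1 fails, the number of deleted samples in the cell is thus dominated by a binomial variable with mean $\delta s/(2\dim S)\ge625\ln N$. A union bound shows that events 1 and 2 both hold with probability greater than $1/2$.

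For event 3, let $\varepsilon_j$ be independent uniform signs, and take suprema over $f\in V$ with $\mathbb E|f|\le1$. Symmetrization and the contraction principle for the 1-Lipschitz map $t\mapsto t_+$ [18, Ch. 11] give

$$\mathbb E\sup_f\Big(\mathbb Ef_+-\frac1s\sum_jf(c_j)_+\Big)\le\frac2s\,\mathbb E\sup_f\sum_j\varepsilon_jf(c_j)\le\frac2s\,\mathbb E\max_y\Big|\sum_j\varepsilon_j\kappa(c_j,y)\Big|.$$

For each of the $N$ values of $y$, the summands are independent and centered, bounded by $\nu$, and of variance $\nu$. Bernstein's maximal inequality [18, Ch. 2] bounds the last expectation by $\sqrt{2s\nu\ln(2N)}+\frac\nu3\ln(2N)$. Since $\nu\ln(2N)/s\le2\cdot10^{-4}$, the left-hand side is less than $1/16$. The supremum is nonnegative, so Markov's inequality shows that event 3 fails with probability at most $1/4$. This proves the claim.

Fix such a sample, and let $f\in V$ have $\mathbb Ef=0$ and $\mathbb E|f|=1$. Then $\mathbb Ef_+=\frac12$, so $\frac1s\sum_jf(c_j)_+\ge\frac14$. By (8) and event 2, the deleted samples contribute at most

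$$\max_y\frac1s\sum_{j\text{ deleted}}|\kappa(c_j,y)|\le3^n\delta=\frac18 .$$

Hence every nonzero $f\in V$ of mean zero is positive somewhere on $\mathcal C$. Since $V$ contains the constants, the separation theorem shows that the functional $f\mapsto\mathbb Ef$ on $V$ is a convex combination of evaluations at points of $\mathcal C$. Its coefficients are the required distribution $p$. ∎

### E. The number of parties in a typical system

From now on $D_1,\dots,D_n$ are independent and uniform on $\{2,\dots,q\}$. Finding a bipartition that violates Proposition 12 is a random number partitioning problem for the numbers $\ln D_i$. The classical analysis [19] treats variables with a density. Here the required precision $q^{-2}$ is finer than the spacing of the variables, so we need the following estimate, proved by van der Corput's differencing idea.

**Lemma 17.** Let $y=\ln(D_1/D_2)$. Put $\chi(t)=\cos(ty)$ if $|y|\le1$, and $\chi(t)=1$ otherwise. There is an absolute constant $c_1>0$ such that, for all large $q$,

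$$\mathbb E|\chi(t)|\le1-c_1\qquad\text{for }1\le|t|\le4\pi q^2.$$

*Proof.* Assume $t>0$. Put $\theta(u)=(t/\pi)\ln u$ and $h=\lceil q/(100t^{1/3})\rceil$. For large $q$ we have $h\le q/(50t^{1/3})$.

For $u\in[q/2,3q/4]$, the third difference of $\theta$ at $u$ with step $h$ equals $2th^3/(\pi\xi^3)$ for some $\xi\in[q/2,q]$. It therefore lies in $[8\alpha,1/2]$ for an absolute constant $\alpha>0$.

The coefficients of a third difference sum to zero, and their absolute values sum to eight. So for each integer $v\in[q/2,q]$, one of the numbers $\theta(u+jh)-\theta(v)$ with $0\le j\le3$ is at distance at least $\alpha$ from $\mathbb Z$. Each integer belongs to at most four of these progressions. Hence at least $q/20$ integers $u'\in[q/2,q]$ satisfy

$$|\cos(t\ln(u'/v))|\le\cos\pi\alpha.$$

These pairs $(u',v)$ have $|y|\le\ln2$ and total probability at least $1/40$. ∎

**Theorem 18.** There are absolute constants $C,c>0$ such that the following hold for all large $q$.

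- **(a)** If $n\ge C\ln q$, an AME state exists with probability at most $e^{-cn}$.
- **(b)** If $n\le\frac17\ln q$ is odd, an AME state exists with probability at least $1-q^{-1/7}$.
- **(c)** The program $\mathsf P_2$ for an AME state is feasible with probability at least $1-2n\ln q/(q-1)$.

*Proof.* (a) Since $e^{1/q^2}<q^2/(q^2-1)$, Proposition 12 shows that it suffices to find $S$ with $0<\ln r_S<q^{-2}$.

Let $m=\lfloor n/4\rfloor$ and $y_j=\ln(D_{2j-1}/D_{2j})$ for $j\le2m$. We place the two parties of each pair on opposite sides. Then $\ln r_S$ is a sum, with freely chosen signs, of the $y_j$ and of at most three leftover terms $\ln D_i$.

Call $j\le m$ *fine* if $|y_j|\le1$, and call $j>m$ *coarse* if $\frac12\le|y_j|\le1$. Each $j>m$ is coarse with probability bounded below by an absolute constant. For large $C$ there are therefore at least $2\ln q$ coarse indices, except with probability exponentially small in $n$.

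Add up the terms that are neither fine nor coarse, giving each the sign opposite to the running sum. The sum stays at most $\ln q$ in absolute value. Continue in the same way with the coarse terms. Each lowers the absolute value by at least $1/2$ until it is at most $1$, and it then stays at most $1$. We obtain a sum $w$ with $|w|\le1$.

Now give the fine terms independent uniform signs $\varepsilon_j$. We use Selberg's function [20]

$$F(u)=\frac{\sin^2\pi u}{\pi^2u^2(1-u^2)}=\int_{-1}^1g(\xi)e^{2\pi iu\xi}\,d\xi,\qquad g(\xi)=1-|\xi|+\frac{\sin2\pi|\xi|}{2\pi}.$$

It satisfies $F(u)\le0$ for $|u|\ge1$. Also $0\le g\le1$, and $g\ge\frac12$ on $[-\frac12,\frac12]$. Put $\eta=1/(2q^2)$ and $\Lambda=2\pi/\eta=4\pi q^2$, and define $\chi_j$ from $y_j$ as in Lemma 17. Then

$$\Lambda\,\mathbb E_\varepsilon F\Big(\frac{w-\eta+\sum_{j\text{ fine}}\varepsilon_jy_j}{\eta}\Big)=\int_{-\Lambda}^{\Lambda}g(t/\Lambda)\cos\big(t(w-\eta)\big)\prod_{j\le m}\chi_j(t)\,dt.\tag{9}$$

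For $|t|\le1$ all factors are positive, the cosine exceeds $1/3$, and $\chi_j(t)\ge1-t^2/2$. The product of the $\chi_j$ is thus at least $1/2$ for $|t|\le m^{-1/2}$. So the range $|t|\le1$ contributes at least $1/(6\sqrt m)$.

The rest of the integral is at most $\int_{1\le|t|\le\Lambda}\prod_j|\chi_j(t)|\,dt$ in absolute value. By independence and Lemma 17, this bound has expectation at most $2\Lambda(1-c_1)^m$ over the dimensions. It is therefore less than $1/(6\sqrt m)$, except with probability at most $12\Lambda\sqrt m\,(1-c_1)^m$. For large $C$ this probability is exponentially small in $n$.

Outside the two exceptional events, (9) is positive. Some choice of signs then gives $|\ln r_S-\eta|<\eta$, as required.

(b) Put $\xi_i=\ln(q/D_i)\ge0$. As $n$ is odd, every $S$ satisfies $|\ln r_S|\ge\ln q-\sum_i\xi_i$. We have $\mathbb Ee^{\xi_i/2}=\mathbb E\sqrt{q/D_i}\le2$, so

$$\Pr\Big[\sum_i\xi_i>\tfrac12\ln q\Big]\le2^nq^{-1/4}\le q^{-1/7}.$$

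Outside this event, every $S$ has $r_S\ge\sqrt q$ or $r_S\le1/\sqrt q$. Since $18^n\le q^{0.42}$ and $\ln N\le n\ln q$, Theorem 16 applies for large $q$.

(c) We have $\mathbb E\sum_i1/D_i\le n\ln q/(q-1)$. By Markov's inequality, $\sum_i1/D_i\le\frac12$ with the stated probability. In that case $\prod_i(1+1/D_i)\le e^{1/2}<2$, and Proposition 11 applies. ∎

## VII. Conclusions

The mixed-dimensional MacWilliams identity is the order-two member of an explicit family, and Theorem 5 gives all linear relations in every order. Together with the shadow conditions, the whole family characterizes the parameters of codes, while no single order does. For AME states on uniformly random local dimensions up to $q$, order four bounds the number of parties by $O(\log q)$. Order two typically gives no obstruction for $n=o(q/\log q)$, and the logarithm is attained for odd $n$.

We have not determined the constants in Theorem 18, and part (b) says nothing about even $n$. Proposition 12 gives no restriction when all local dimensions are equal, so the bounds of [13] for that case are unaffected. It also remains to determine how the order needed in Theorem 10 grows with $b$.
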